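# The Small-Noise Limit of Multiproposal Elliptical Slice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiproposal Elliptical Slice Sampling (MESS) tests $M$ angles in parallel in each shrinking round. We determine how much this improves mixing in Bayesian inverse problems with $k$ observations as the Gaussian noise level $\varepsilon$ tends to zero. We assume uniform selection among valid angles, a fixed dimension $n>k$, and a real-analytic forward map satisfying non-degeneracy and tail conditions.

For $k\ge2$ and fixed $M$, the rescaled stationary chain converges in finite-dimensional distributions to an explicit diffusion on the set of exact solutions. The speed-up over $M=1$ is the same for all such problems. It equals $1$ if $k\ge3$, and $\frac13(1+M/h_M)$ if $k=2$, where $h_M=\frac12+\dots+\frac1{M+1}$. For $k\ge4$ it remains $1$ however fast $M$ grows.

If the norm of the forward map also grows like a power at infinity, we find the order of the spectral gap for every $k$ and $M$. When $k=1$ or the solution set is disconnected, the gain is linear in $M$ until it saturates at $M\asymp1/\varepsilon$.

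## 1 Introduction

When a likelihood is expensive, it is natural to let a Markov chain Monte Carlo algorithm examine several candidates at once. Elliptical Slice Sampling (ESS; Murray et al., 2010) searches a random ellipse through the current state one angle at a time. Senn et al. (2026) introduced MESS, which tests $M$ angles at a time. They observed that mixing improves with $M$ and then levels off, and left open how the improvement depends on the geometry of the likelihood.

The question matters most when the data are precise and ESS is slow. We therefore consider the targets
$$\pi_\varepsilon(dx)=Z_\varepsilon^{-1}\exp\!\big(-|G(x)|^2/2\varepsilon^2\big)\,\varphi(x)\,dx,\qquad \varepsilon\to0 .$$
Here $\varphi$ is the standard Gaussian density on $\mathbb R^n$, and $G:\mathbb R^n\to\mathbb R^k$, with $1\le k<n$, is the forward map minus the data. Other non-degenerate Gaussian priors and noise covariances reduce to this case by affine changes of variables. The posterior concentrates on $F=G^{-1}(0)$, and the difficulty is to move along $F$.

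In this article, we identify this slow motion, including its speed. Under the assumptions of Section 2.2, for $k\ge2$ and fixed $M$, MESS with uniform selection has the same diffusion limit as ESS. It runs faster by the factor
$$S_k(M)=\begin{cases}\dfrac13\Big(1+\dfrac M{h_M}\Big),&k=2,\\[2mm] 1,&k\ge3,\end{cases}\qquad h_M=\sum_{i=2}^{M+1}\frac1i. \tag{1}$$
This factor does not depend on the forward map, the data, the prior or the dimension.

The two cases arise as follows. For $k\ge3$, the motion comes from angles of order $\varepsilon$. The slice is then a single short arc, which ESS already samples uniformly. For $k=2$, nearly tangent ellipses contribute at all scales between $\varepsilon$ and $1$. Below $\sqrt\varepsilon$ the relevant part of the slice is still one arc. Above $\sqrt\varepsilon$ curvature splits it in two, and extra proposals help to find the second piece.

Section 2 states the theorems and derives them from five lemmas, which are proved in the appendices. Section 3 accounts for parallel cost, Section 4 reviews related work, Section 5 gives examples, and Section 6 concludes.

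## 2 The small-noise limit

### 2.1 The updating procedure

Given $x$, draw $\nu\sim\mathcal N(0,I_n)$ and $W\sim\mathrm{Exp}(1)$, and put
$$z=G(x)/\varepsilon,\qquad R^2=|z|^2+2W,\qquad x_s=x\cos s+\nu\sin s,\qquad S=\{s:|G(x_s)|<\varepsilon R\}.$$
Angles lie on the circle, represented by $(-\pi,\pi]$. The first bracket $B_0$ is the circle cut at a uniform point. In round $j=0,1,\dots$, draw $M$ independent uniform angles from $B_j$.

- If some lie in $S$, choose one of these uniformly, call it $\theta$, and move to $x'=x_\theta$.
- Otherwise, cut $B_j$ at all $M$ angles and let $B_{j+1}$ be the piece containing $0$.

This is Algorithm 2 of Senn et al. (2026) with the uniform transition matrix. By ESS we mean the case $M=1$.

Let $P$ be the transition kernel. For a stationary step, put $\mathcal E(f)=\frac12\mathbb E(f(x')-f(x))^2$ and $\mathrm{Gap}=\inf_f\mathcal E(f)/\mathrm{Var}_{\pi_\varepsilon}(f)$. Constants $c,C$ may depend on $G$ and on other fixed quantities, but never on $\varepsilon$ or $M$.

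### 2.2 Assumptions and main theorems

Put $d=n-k$ and
$$J=\sqrt{\det(DG\,DG^{\mathsf T})},\qquad \kappa(y,v)=D^2G(y)[v,v]-DG(y)y,\qquad a(y)=\begin{cases}1/J(y),&k=2,\\ \mathbb E|DG(y)\nu|^{-2},&k\ge3.\end{cases}$$
We use the following assumptions.

- **(A1)** $G$ is real-analytic, $F\neq\emptyset$, and $DG$ has rank $k$ on $F$.
- **(A2)** $F$ and $-F$ meet transversally or not at all. If $k=2$, every $y\in F$ also has a tangent vector $v\in T_yF$ with $\kappa(y,v)\ne0$.
- **(A3)** Every moment of $\pi_\varepsilon$ is bounded uniformly in $\varepsilon\le1$. If $k\ge2$, also $\int_F a\varphi/J<\infty$.
- **(A4)** For some $p>0$, $c|x|^p\le|G(x)|\le C|x|^p$ for all large $|x|$.

Given (A1), condition (A4) makes $F$ compact and implies (A3).

**Remark (Genericity).** For an analytic forward map and almost every data vector with $F\ne\emptyset$, the rank condition holds by Sard's theorem. The moment condition holds for almost every such data vector by the Hardy–Littlewood maximal theorem, applied to the images of the measures $|x|^m\varphi(x)dx$. Given (A1), condition (A2) holds for almost every prior mean. This follows from Sard's theorem for $(y,y')\mapsto y+y'$ on $F\times F$ and for $(y,v)\mapsto y-v$ on the tangent bundle.

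Under (A1) and (A3), tightness and the coarea formula give
$$Z_\varepsilon\sim(2\pi\varepsilon^2)^{k/2}Z_0,\qquad Z_0=\int_F\varphi/J.$$
They also show that $(x,z)$ converges in law to $\pi_0\otimes\mathcal N(0,I_k)$, where $\pi_0$ has density $\rho=\varphi/(Z_0J)$ on $F$. For $k\ge2$, define
$$\mathcal E_0(f)=\int_F a\,|\nabla_Ff|^2\,d\pi_0,\qquad r_\varepsilon=\begin{cases}\frac12(1+M/h_M)\,\varepsilon^2\log(1/\varepsilon),&k=2,\\ \varepsilon^2,&k\ge3.\end{cases}$$
Limits are taken along any sequence $\varepsilon\to0$. We allow $M$ to vary, subject to
$$\log M=o(\log(1/\varepsilon))\ \text{ if }k=2,\qquad M\varepsilon\to0\ \text{ if }k=3, \tag{2}$$
with no restriction if $k\ge4$.

**Theorem 2.1 (Diffusion limit).** *Let $k\ge2$, and assume (A1)–(A3) and (2). If $(X_j)$ is the stationary MESS chain, then $(X_{\lfloor t/r_\varepsilon\rfloor})_{t\ge0}$ converges in finite-dimensional distributions to the stationary diffusion on $F$ with Dirichlet form $\mathcal E_0$. Its generator is $f\mapsto\rho^{-1}\operatorname{div}_F(a\rho\nabla_Ff)$.*

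Since $h_1=1/2$, the ratio of the values of $r_\varepsilon$ for $M$ proposals and for one proposal is (1).

**Theorem 2.2 (Spectral gap).** *Assume (A1), (A2) and (A4).*

*(a) If $k\ge2$ and (2) holds, then $\mathrm{Gap}/r_\varepsilon\to\lambda:=\inf_f\mathcal E_0(f)/\mathrm{Var}_{\pi_0}(f)$. This limit is positive exactly when $F$ is connected.*

*(b) Put $N=\min(M,1/\varepsilon)$. Uniformly over all $M\ge1$ and all sufficiently small $\varepsilon$,*
$$\mathrm{Gap}\asymp\begin{cases}\varepsilon^kN,&k=1\text{ or }F\text{ disconnected},\\ \varepsilon^2N\log(1/\varepsilon)/\log(2N),&k=2\text{ and }F\text{ connected},\\ \varepsilon^2,&k\ge3\text{ and }F\text{ connected}.\end{cases}$$

### 2.3 Proof of the theorems

We first bound the law of the accepted angle and compute it on the scales that matter. We then prove convergence of the Dirichlet forms and deduce both theorems.

Let $Q$ be the density of $\theta$ given $(x,\nu,R)$. Let $I$ be the component of $S$ containing $0$, and let $\iota=\min(\pi,\operatorname{dist}(0,S^c))$. Write $b_j$ for the length of $B_j$. If every proposal is rejected, the proposals have intensity
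$$q(\theta)=\sum_{j\ge0}M\,\mathbb E\big[\mathbb 1\{\theta\in B_j\}/b_j\big].$$

**Lemma 2.1 (One step).**

*(a) $P$ is reversible and positive semidefinite. If $f_S$ is the average of $f(x_s)$ over $S$, then*
$$\mathcal E(f)\ge c\,\mathbb E\big[\min(1,M|S|)\,(f(x)-f_S)^2\big].$$

*(b) For $\theta\in S$,*
$$\frac1{2\pi}\le Q(\theta)\le\min\Big\{q(\theta),\ \frac1{|I|}+\log\frac{2\pi}\iota\Big\}.$$
*If the short arc from $0$ to $\theta$ lies in $S$, then $Q(\theta)\ge(1-|\theta|/2\pi)/|S|$.*

*(c) We have $q(\theta)\ge1/(2|\theta|)$, and uniformly in $0<t\le\pi$,*
$$\int_{|\theta|\ge t}q(\theta)\,d\theta=\frac M{h_M}\log\frac1t+O(M).$$

**Lemma 2.2 (Jump bound).** *Assume (A1)–(A3). For compact $K$, $m\ge0$, $\varepsilon\le1/2$ and all $M$, a stationary step satisfies*
$$\mathbb E\big[\mathbb 1_K(x)(1+R+|\nu|)^m;\ \theta\in dt\big]\le C\Lambda(t)\,dt,$$
*where*
$$\Lambda(t)=\min\Big(1,\frac\varepsilon{|t|}\Big)^k\min\Big(q(t),\ \frac1{|t|}+\frac{|t|}\varepsilon\Big).$$

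Lemma 2.1(c) gives $\int|t|q(t)\,dt\le CM$. Integrating either term of the last minimum, we obtain
$$\int|t|^{k+2}\Lambda\le C\varepsilon^kN,\qquad \int t^2\Lambda\le C\begin{cases}\varepsilon N,&k=1,\\ \varepsilon^2N\log(1/\varepsilon)/\log(2N),&k=2,\\ \varepsilon^2,&k\ge3.\end{cases}\tag{3}$$
For $k\ge2$ and under (2), these bounds are $o(r_\varepsilon)$ and $O(r_\varepsilon)$, respectively.

To find the constants, fix $y\in F$. Let $u(x)$ be the orthogonal projection of $x-y$ onto $T_yF\cong\mathbb R^d$, so that $(u,G)$ is a chart near $y$. We describe a step by $(u,\theta,v,z,z',R)$, where
$$u=u(x),\qquad v=(u(x')-u(x))/\theta,\qquad z'=G(x')/\varepsilon.$$
For $0<\eta<1/4$, consider three regimes:

- **(I)** $k\ge3$ and $\theta=\varepsilon\tau$;
- **(II)** $k=2$ and $\varepsilon^{1-\eta}\le|\theta|\le\varepsilon^{1/2+\eta}$;
- **(III)** $k=2$ and $\varepsilon^{1/2-\eta}\le|\theta|\le\varepsilon^{\eta}$.

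The *parameters* of the step are $(v,z,z',R)$ with $|z|,|z'|<R$, together with $\tau$ in (I). Let $\varphi_d$ be the standard Gaussian density on $\mathbb R^d$, and $g$ the density of $DG(y)\nu$ for $\nu\sim\mathcal N(0,I_n)$. Let $\ell$ be the length of the chord through $z,z'$ of the centered ball of radius $R$. Define
$$p^*=\rho(y)\,\frac{Re^{-R^2/2}}{(2\pi)^{k/2}}\,\varphi_d(v)\,g(w)\Big(\frac\varepsilon{|\theta|}\Big)^kQ^*(\theta). \tag{4}$$
Here $w=(z'-z)/\tau$ in (I), and $w=0$ otherwise. We take $Q^*=|z-z'|/(\ell|\theta|)$ in (I) and (II), and $Q^*=q$ in (III).

**Lemma 2.3 (Local law).** *Assume (A1)–(A3). Suppose that either $k\ge3$ and $-y\notin F$, or $k=2$ and (2) holds. There is an open set of parameters of full measure with the following property. For each compact subset $\mathcal G$ and each $\delta>0$, there is a neighborhood $U$ of $0$ such that, for small $\varepsilon$, the density of a stationary step is within a factor $1\pm\delta$ of $p^*$. This holds for all $u\in U$, all parameters in $\mathcal G$, and all $\theta$ in the regime.*

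For $\xi\in\mathbb R^d$, integration over $(\theta,v,z,z',R)$ gives
$$\frac12\int\theta^2\langle\xi,v\rangle^2p^*=\rho(y)a(y)|\xi|^2\varepsilon^2\times\begin{cases}1&\text{in (I)},\\ (\frac12-2\eta)\log\frac1\varepsilon&\text{in (II)},\\ (\frac12-2\eta+o(1))\frac M{h_M}\log\frac1\varepsilon&\text{in (III)}.\end{cases}\tag{5}$$
To see this, note that $z$ is standard Gaussian and, given $R$, uniform on the ball. Resampling $z$ uniformly on a chord of fixed direction therefore has mean squared displacement $2$.

In (I), substitute $w$ for $z'$. Then $z+\tau w$ is uniform on its chord, so $\mathbb E\tau^2=2\,\mathbb E|w|^{-2}$. In (II), $g(0)=1/(2\pi J)$, and polar coordinates around $z$ give $\mathbb E\int|z-z'|\ell^{-1}dz'=2\pi$. In (III), use $\mathbb E[\pi R^2]=4\pi$ and Lemma 2.1(c).

We say that $f_\varepsilon\in L^2(\pi_\varepsilon)$ converges *weakly* to $f\in L^2(\pi_0)$ if its norms are bounded and $\int f_\varepsilon\psi\,d\pi_\varepsilon\to\int f\psi\,d\pi_0$ for all $\psi\in C_c(\mathbb R^n)$. It converges *strongly* if also $\|f_\varepsilon\|\to\|f\|$. As in a fixed Hilbert space, bounded sequences have weakly convergent subsequences, and the norm is weakly lower semicontinuous.

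**Lemma 2.4 (Convergence of forms).** *Let $k\ge2$ and assume (A1)–(A3).*

*(a) Assume (2). If $f\in C_c^\infty(\mathbb R^n)$ has zero normal derivatives on $F$, then $\limsup\mathcal E(f)/r_\varepsilon\le\mathcal E_0(f)$.*

*(b) Assume (2) if $k=2$. Suppose $f_\varepsilon\to f$ weakly and $\mathcal E(f_\varepsilon)=O(r_\varepsilon)$. Then $f\in H^1_{\rm loc}(F)$ and $\liminf\mathcal E(f_\varepsilon)/r_\varepsilon\ge\mathcal E_0(f)$. Moreover, for compact $K$, $A<\infty$ and $\psi\in C_c(\mathbb R^n)$,*
$$\limsup\int_{K\cap\{|z|\le A\}}(f_\varepsilon-\psi)^2d\pi_\varepsilon\le\|f-\psi\|^2_{L^2(\pi_0)}. \tag{6}$$

**Lemma 2.5 (Drift and long jumps).** *Assume (A1) and (A4). There are $A,c,C>0$ such that, for small $\varepsilon$ and all $M$:*

*(a) $\|f\|^2\le C\mathcal E(f)+C\int_{|z|\le A}f^2d\pi_\varepsilon$ for all $f\in L^2(\pi_\varepsilon)$;*

*(b) $\mathrm{Gap}\ge c\,\varepsilon^kN$.*

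*Proof of Theorem 2.1.* Give $\mathcal E_0$ the domain of all $f\in L^2(\pi_0)\cap H^1_{\rm loc}$ of finite energy. Then $C_c^\infty(F)$ is dense in this domain: truncate $f$, multiply by a cutoff $\chi(x/j)$ using $\int a\,d\pi_0<\infty$, and mollify. Constants belong to the domain, so the diffusion is conservative. Each function in $C_c^\infty(F)$ has an extension as in Lemma 2.4(a).

Let $H_\varepsilon=(1-P)/r_\varepsilon$, and let $H$ be the nonnegative operator of $\mathcal E_0$. Suppose $g_\varepsilon\to g_0$ strongly. The function $f_\varepsilon=(1+H_\varepsilon)^{-1}g_\varepsilon$ minimizes
$$\mathcal E(f)/r_\varepsilon+\|f-g_\varepsilon\|^2.$$
By Lemma 2.4(a), the upper limit of the minimum is at most the minimum of $\mathcal E_0(f)+\|f-g_0\|^2$. By Lemma 2.4(b), every weak limit point of $f_\varepsilon$ attains the latter minimum, and both terms converge separately. Thus $f_\varepsilon\to(1+H)^{-1}g_0$ strongly.

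The Stone–Weierstrass theorem now gives $e^{-tH_\varepsilon}g_\varepsilon\to e^{-tH}g_0$ strongly. By Lemma 2.1(a), the spectrum of $H_\varepsilon$ lies in $[0,1/r_\varepsilon]$. Hence $\|P^j-e^{-tH_\varepsilon}\|\to0$ whenever $jr_\varepsilon\to t>0$. Multiplication by a bounded continuous function also preserves strong convergence. Alternating these two operations proves the theorem. ∎

*Proof of Theorem 2.2.* (a) Lemma 2.4(a) gives $\limsup\mathrm{Gap}/r_\varepsilon\le\lambda$. Conversely, take $f_\varepsilon$ of mean zero and norm one with $\mathcal E(f_\varepsilon)=\mathrm{Gap}+o(r_\varepsilon)$, and pass to a weak limit $f$. For $\psi\in C_c^\infty$, Lemma 2.2 and (3) give $\mathcal E(f_\varepsilon-\psi)\to0$. Lemma 2.5(a) and (6) then yield
$$\limsup\|f_\varepsilon-\psi\|^2\le C\|f-\psi\|^2.$$
So the convergence is strong, and $f$ has mean zero and norm one. Lemma 2.4(b) gives $\liminf\mathrm{Gap}/r_\varepsilon\ge\lambda$. The positivity statement is the Poincaré inequality on the compact manifold $F$.

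(b) For $f\in C_c^\infty$ supported in $K$, reversibility gives
$$\mathcal E(f)\le\mathbb E[\mathbb 1_K(x)(f(x')-f(x))^2].$$
On $K$ we have $|x'-x|\le C|\theta|(1+|\nu|)$. Taking $f$ nonconstant on $F$, Lemma 2.2 bounds the gap by the second expression in (3).

If $F$ is disconnected, take $f$ also constant near each component. Then $f(x)\ne f(x')$ forces $|x-x'|\ge c$ or $|G(x)|\ge c$. The second event has exponentially small probability, so the first bound in (3) gives $\mathrm{Gap}\le C\varepsilon^kN$.

The first lower bound is Lemma 2.5(b). For $k\ge3$, the lower bound in (a) did not use (2), and so it applies to every $M$. For $k=2$, any sequence $(\varepsilon,M)$ with $\varepsilon\to0$ has a subsequence on which $\log M/\log(1/\varepsilon)$ either tends to zero or is bounded away from zero. Part (a) gives the claimed order in the first case, and Lemma 2.5(b) gives it in the second. ∎

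## 3 Computational and statistical scaling

Additional proposals also shorten each step. Under (A1)–(A3) and for fixed $M$, the number of rounds in a stationary step, divided by $\log(1/\varepsilon)$, tends in probability to $1/h_M$.

Indeed, by Appendices B and C, with probability arbitrarily close to one we have $\iota\ge c\varepsilon$ and $|S|\le C\varepsilon$, and the initial cut misses $S$. The bracket then never becomes shorter than $c\varepsilon$. By the renewal bound in Appendix A, the probability of stopping while $b_j\ge A\varepsilon$ is at most $CM/A$. The law of large numbers for $\log b_j$ proves the claim.

Charging each step this typical number of rounds, the gain per parallel round is
$$2h_MS_k(M)=\begin{cases}\frac23(M+h_M),&k=2,\\ 2h_M,&k\ge3.\end{cases}$$
Ignoring overhead, $100$ processors therefore give a limiting gain of about $69$ with two observations, and about $8.4$ with three or more. In the latter case all of the gain comes from faster shrinking.

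## 4 Related work

The closest scaling result that we know is due to Beskos et al. (2018). They obtain diffusion and jump limits for random walk Metropolis on ridged densities. There the user sets the step size. In MESS it comes from the shrinking procedure, and for $k=2$ its whole range of scales enters the limit.

For ESS, Natarovskii et al. (2021) prove geometric ergodicity under a tail condition similar to (A4). Hasenpflug et al. (2025) prove reversibility and positivity on Hilbert spaces. Lemma 2.1(a) combines their conditional-uniformity argument with the flipping property of Senn et al. (2026). Marco and Tokdar (2026) study mixing for Gaussian targets, and Campbell (2026) computes the expected cost of single-proposal shrinkage.

Pozza and Zanella (2024) show that selecting among $M$ simultaneously generated candidates gains at most a factor $M$ over the corresponding Metropolis–Hastings chain. Carigi et al. (2026) study the mixing of preconditioned multiproposal algorithms. Neither determines the speed-up of MESS.

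The variational proof of Theorem 2.1 follows Mosco (1994) and Kuwae and Shioya (2003). The passage from nonlocal energies to gradients adapts ideas of Bourgain et al. (2001) and Ponce (2004).

## 5 Examples

**Linear observations.** Let $G(x)=Dx-b$, where $D$ has rank $k\ge2$ and $b\ne0$. Then $F\cap(-F)=\emptyset$, $\kappa=-b$, and (A1)–(A3) hold. The limit is an Ornstein–Uhlenbeck process in which linear functionals of the unobserved coordinates have autocorrelation $e^{-at}$. The constant $a$ depends only on the $k\times k$ matrix $DD^{\mathsf T}$.

**Solute transport.** The transport example of Senn et al. (2026) has an analytic forward map and three observations. Provided the remaining assumptions hold, which we have not checked, $M=o(1/\varepsilon)$ proposals leave its limiting speed per step unchanged. Their experiments use a fixed noise variance of $0.25$ and do not probe this limit.

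**Several modes.** Under the assumptions of Theorem 2.2, let $k=3$ and let $F$ be disconnected. If $M\ge c/\varepsilon$, then $\mathrm{Gap}\asymp\varepsilon^2$, so the chain changes component on the diffusive time scale. Thus the restriction $M\varepsilon\to0$ in Theorem 2.1 cannot be relaxed.

## 6 Concluding remarks

Under our assumptions, the order of the gain from multiple proposals is determined by the codimension and the connectedness of the solution set. In the diffusive regimes, the gain has the universal value (1).

The dimension is fixed throughout, and our error terms are not shown to be uniform in it. Condition (A2) excludes exactly sign-symmetric likelihoods. We have not treated distance-informed transition matrices. For $k=1$, or when (2) fails, we have found the order of the gap but not the limit process.

## A Proof of Lemma 2.1

(a) In stationarity, $(x,\nu,R)$ has density
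$$Z_\varepsilon^{-1}\varphi(x)\varphi(\nu)\,Re^{-R^2/2}\,\mathbb 1\{|G(x)|<\varepsilon R\}. \tag{A.1}$$
The rotation $(x,\nu)\mapsto(x_s,\dot x_s)$ preserves $\varphi(x)\varphi(\nu)\,dx\,d\nu$. Parametrize the ellipse from the initial cut. Given this parametrized ellipse and $R$, the current angle is then uniform on the slice.

A sequence of failed rounds has the same density for every current angle in the bracket it produces. The probability that the next round succeeds is also the same for all these angles. Let $\mathcal F$ record the ellipse, $R$ and all failed rounds, and let $B$ be the final bracket. Given $\mathcal F$, the angles of $x$ and $x'$ are thus independent and uniform on $S\cap B$.

This proves reversibility and positivity, and shows that $\mathcal E(f)=\mathbb E\operatorname{Var}(f(x)\mid\mathcal F)$. Keep only the event that the first round succeeds. Its conditional probability is $1-(1-|S|/2\pi)^M\ge c\min(1,M|S|)$.

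(b) For $\theta\in S$, we have $Q(\theta)=\mathbb E[\mathbb 1\{\theta\in B\}/|S\cap B|]$. The first round alone contributes at least $1/2\pi$. Only the initial cut can divide an arc of $S$, which gives the other lower bound.

If $S$ is the whole circle, then $Q=1/|I|$. Otherwise let $I$ extend by $l$ and $r$ on the two sides of $0$. Averaging over the cut gives
$$Q(\theta)\le\frac1{|I|}+\frac1{2\pi}\Big(\int_0^r\frac{dt}{l+t}+\int_0^l\frac{dt}{r+t}\Big)\le\frac1{|I|}+\log\frac{2\pi}\iota.$$
Finally, couple the procedure with the one that rejects every proposal, and put $p_j=|S\cap B_j|/b_j$. Then
$$Q(\theta)=\sum_j\mathbb E\Big[\mathbb 1\{\text{earlier rounds miss }S,\ \theta\in B_j\}\frac{1-(1-p_j)^M}{p_jb_j}\Big]\le q(\theta). \tag{A.2}$$

(c) With probability at least $1/2$, the initial cut misses the short arc from $0$ to $\theta$. This arc then stays in the bracket until a proposal lands in it, which happens almost surely. The expected number of such proposals is at most $|\theta|q(\theta)$. This proves the first claim.

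By induction, the relative position of the current angle in $B_j$ is uniform and independent of $b_0,\dots,b_j$. The ratios $b_{j+1}/b_j$ are therefore independent size-biased spacings, with law $\mathrm{Beta}(2,M)$. Their negative logarithms have mean $h_M$ and variance $\sum_{i=2}^{M+1}i^{-2}\le h_M^2$.

For i.i.d. nonnegative increments $\zeta$, Lorden's (1970) inequality bounds the expected overshoot of any level by $\mathbb E\zeta^2/\mathbb E\zeta$. With Wald's identity, this gives
$$t/h_M\le\mathbb E\,\#\{j:\log(2\pi/b_j)\le t\}\le t/h_M+2,\qquad t\ge0.$$
Measured within the bracket, a proposal of round $j$ lies at distance $b_j|U_1-U_2|$ from $0$. Here $U_1,U_2$ are independent uniforms on $[0,1]$, independent of $b_j$. Since $\log|U_1-U_2|$ is integrable and $h_M\ge1/2$, the claimed count holds for this distance. It differs from the circular distance only when it exceeds $\pi$, which concerns $O(M)$ proposals on average. ∎

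## B Proof of Lemma 2.2

Take $K$ to be a centered ball, let $x\in K$, and put $w=DG(x)\nu$. For $|s|\le1/(1+|\nu|)$,
$$|G(x_s)-\varepsilon z-sw|\le C(1+|\nu|)^2s^2.$$
If $s\langle z,w\rangle\le0$ and $s^2|w|^2\le\varepsilon^2W$, then $|\varepsilon z+sw|\le\varepsilon\sqrt{R^2-W}\le\varepsilon(R-W/2R)$. Also $R-|z|\ge W/R$. Consequently
$$\frac1{|I|}\le\frac{|w|}{\varepsilon\sqrt W}+C(1+|\nu|)\Big(1+\sqrt{\frac R{\varepsilon W}}\Big),\qquad \iota\ge\frac{c\min(1,\varepsilon W/R)}{1+|\nu|}.$$
If $\theta\in S$, then $|w|\le2\varepsilon R/|\theta|+C(1+|\nu|)^2|\theta|$. This follows from the expansion when $|\theta|\le1/(1+|\nu|)$, and from $|w|\le C|\nu|$ otherwise. Apply Lemma 2.1(b), with $\log(2\pi/\iota)\le C\iota^{-1/2}$ and $\varepsilon^{-1/2}\le1/|\theta|+|\theta|/\varepsilon$. We obtain
$$Q(\theta)\le CW^{-1/2}(1+R)(1+|\nu|)^2\min\Big(q(\theta),\ \frac1{|\theta|}+\frac{|\theta|}\varepsilon\Big). \tag{B.1}$$

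Fix $\theta$, and put $x'=x_\theta$ and $\tilde L=\exp(-|G|^2/8\varepsilon^2)$. If $\theta\in S$, then $e^{-R^2/2}\le\tilde L(x)\tilde L(x')e^{-R^2/4}$. After integrating out $W$, it remains to show that, for every $m$,
$$Z_\varepsilon^{-1}\int_K\!\int\varphi(x)\varphi(\nu)(1+|\nu|)^m\tilde L(x)\tilde L(x')\,d\nu\,dx\le C\min(1,\varepsilon/|\theta|)^k. \tag{B.2}$$

Let $K'$ be the centered ball whose radius exceeds that of $K$ by one, and put $s=|\sin\theta|$. Local coordinates, given by (A1) and (A2), show that for all balls $B$ of radius $r$ and all $t,t'>0$,
$$\operatorname{vol}\{x\in K'\cap B:|G(x)|\le t\}\le Cr^dt^k,$$
$$\operatorname{vol}\{x\in K:|G(x)|\le t,\ |G(-x)|\le t'\}\le C(tt')^k.$$

First suppose $x'\notin K'$. Then $s|\nu|\ge1$, so $d\nu\le|\nu|^ndx'$. Moreover $\varphi(x)\varphi(\nu)=\varphi(x')\varphi(\dot x_\theta)$ and $|\nu|\le|x'|+|\dot x_\theta|$. By (A3), this part of (B.2) is at most
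$$CZ_\varepsilon^{-1}\int_K\tilde L(x)\,dx\int(1+|x'|)^{m+n}\varphi(x')\tilde L(x')\,dx'\le C\varepsilon^k.$$

For $x'\in K'$, bound $\varphi(\nu)(1+|\nu|)^m\tilde L(x')$ by $CY^2$, where $Y=e^{-|\nu|^2/8}\tilde L(x')^{1/2}$. The first volume bound gives
$$\int_{x'\in K'}Y\,d\nu\le C\min(1,\varepsilon/s)^k.$$
This proves (B.2) for $|\theta|\le3\pi/4$.

For $|\theta|>3\pi/4$, we have $|x+x'|\le Cs(1+|\nu|)$, and hence
$$Y\le C\exp\big(-c|G(-x)|^2/(s+\varepsilon)^2\big).$$
Use this for the second factor $Y$. By the second volume bound, the total is at most $CZ_\varepsilon^{-1}\varepsilon^k(s+\varepsilon)^k\min(1,\varepsilon/s)^k\le C\varepsilon^k$. ∎

## C Proof of Lemma 2.3

We begin with two facts that hold for every $y\in F$ and every $k$.

**Simple directions.** Call $\nu_0$ *simple* if $s\mapsto G(y\cos s+\nu_0\sin s)$ has nonzero derivative at each of its zeros. This is an open condition. It implies
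$$|\{s:|G(x_s)|<t\}|\le Ct\quad\text{for all }t>0\text{ and all }(x,\nu)\text{ near }(y,\nu_0). \tag{C.1}$$
Almost every direction is simple. At $s\in\{0,\pi\}$ this follows from (A1). For other $s$, apply Sard's theorem to
$$(y',s)\mapsto(y'-y\cos s)/\sin s,\qquad y'\in F.$$
At a regular value, the ellipse is not tangent to $F$ at any such $s$. If $k\ge2$, the domain has dimension $d+1<n$, so almost every ellipse has no zero outside $\{0,\pi\}$.

**The density of a step.** Let $u,\theta,\varepsilon\to0$ with $(v,z,z',R)$ and $\varepsilon/\theta$ bounded. Then
$$\nu=\frac{x'-x\cos\theta}{\sin\theta}=v+\frac\varepsilon\theta DG(y)^+(z'-z)+o(1),$$
where $+$ denotes the pseudoinverse. The Jacobians are
$$dx\sim\varepsilon^kJ(y)^{-1}du\,dz,\qquad d\nu=|\sin\theta|^{-n}dx'\sim(\varepsilon/|\theta|)^kJ(y)^{-1}dv\,dz'.$$
By (A.1), the density of the step is therefore
$$(1+o(1))\,\rho(y)\frac{Re^{-R^2/2}}{(2\pi)^{k/2}}\,\varphi_d(v)\,g\Big(\frac{\varepsilon(z'-z)}\theta\Big)\Big(\frac\varepsilon{|\theta|}\Big)^kQ(\theta). \tag{C.2}$$

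By compactness, it now suffices to prove $Q/Q^*\to1$ along every sequence with $u,\varepsilon\to0$ whose parameters converge to a point of the open set specified below.

**Regime (I).** Require that $\tau\ne0$, that $z\ne z'$, and that the limiting ellipse meet $F$ only at $s=0$. These conditions are open, and they hold almost everywhere because $-y\notin F$. Then $S\subset[-C\varepsilon,C\varepsilon]$, and locally uniformly in $\sigma$,
$$G(x_{\theta\sigma})/\varepsilon\to z+\sigma(z'-z). \tag{C.3}$$
Thus the arc from $0$ to $\theta$ lies in $S$, and $\iota\ge c\varepsilon$. Both $|I|$ and $|S|$ are asymptotic to $\ell|\theta|/|z-z'|$. Lemma 2.1(b) gives the claim.

For the other two regimes, require that $\kappa=\kappa(y,v)$ and $z'-z$ be linearly independent. This is an open condition. It holds almost everywhere because $\kappa(y,\cdot)$ is a nonzero polynomial by (A2).

Here $\nu\to v$. Along the limiting ellipse, $G$ is analytic with second derivative $\kappa\ne0$ at $0$, so all its zeros have finite order. We use the sublevel estimate: if $|\psi^{(r)}|\ge1$ on an interval, then $|\psi|\le t$ on a subset of measure at most $C_rt^{1/r}$ (Carbery et al., 1999). It gives $|S|\le C\varepsilon^c$. Fix a small $s_0>0$, and put $S_0=S\cap[-s_0,s_0]$.

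**Regime (II).** Since $\theta^2=o(\varepsilon)$ and $G(x_\theta)=\varepsilon z'$,
$$G(x_s)=\varepsilon z+\frac{s\varepsilon}\theta\big(z'-z+o(1)\big)+\frac{s^2}2\big(\kappa+o(1)\big)+O(|s|^3).$$
By linear independence, $|G(x_s)-\varepsilon z|\ge c(\varepsilon|s/\theta|+s^2)$ for $|s|\le s_0$. Hence $S_0\subset[-C|\theta|,C|\theta|]$, and (C.3) holds again. Both $|I|$ and $|S_0|$ are asymptotic to $\ell|\theta|/|z-z'|$.

The procedure stops while $b_j\ge s_0$ with probability at most $CM|S|=o(1)$. So with probability $1-o(1)$, the final bracket contains $\theta$ and meets $S$ only within $S_0$. This gives $Q(\theta)\ge(1-o(1))/|S_0|$. Lemma 2.1(b) gives the matching upper bound.

**Regime (III).** The function $\langle G(x_s),\kappa\rangle$ has second derivative at least $c$ on $[-s_0,s_0]$, and it is $O(\varepsilon)$ at $0$ and $\theta$. By the error formula for linear interpolation, each $s\in S_0$ satisfies
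$$|s(s-\theta)|\le C\varepsilon(1+|s/\theta|).$$
Since $\varepsilon=o(\theta^2)$, it follows that $|S_0|\le C\varepsilon/|\theta|$. In every round with $b_j\ge|\theta|$, therefore,
$$p_j\le\bar p:=|S_0|/|\theta|+|S|/s_0\le C(\varepsilon^{2\eta}+\varepsilon^c).$$

Let $T$ count these rounds when every proposal is rejected. It is stochastically largest for $M=1$, when $T-1$ is Poisson with mean $2\log(2\pi/|\theta|)$. Hence $\mathbb ET^2\le C\log^2(1/\varepsilon)$. Some proposal in these rounds hits $S$ with probability at most $M\bar p\,\mathbb ET$.

Use $1-(1-p)^M\ge Mp(1-Mp)$ in (A.2), followed by Cauchy–Schwarz:
$$0\le q(\theta)-Q(\theta)\le\frac M{|\theta|}\Big(M\bar p\,\mathbb ET+\sqrt{M\bar p\;\mathbb ET\;\mathbb ET^2}\Big).$$
By (2), the right side is $o(1/|\theta|)$. Since $q(\theta)\ge1/(2|\theta|)$, we obtain $Q/q\to1$. ∎

## D Proof of Lemma 2.4

**(a)** Fix $\delta>0$, and let the compact set $K$ contain the unit neighborhood of the support of $f$. By reversibility, steps from outside $K$ contribute at most $C\,\mathbb P(x\in K,\,|x-x'|\ge1)$. This is $o(r_\varepsilon)$ by Lemma 2.2 and (3).

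For $x\in K$, we have $|f(x')-f(x)|\le C|\theta|(1+|\nu|)$. By Lemma 2.2, steps with $R+|\nu|>A$ contribute at most $Cr_\varepsilon/A$. The same lemma controls the unwanted angles.

- If $k\ge4$, angles outside $\varepsilon/A\le|\theta|\le A\varepsilon$ contribute at most
$$C\varepsilon^2/A+C\varepsilon^2\int_{A\varepsilon}^\pi(\varepsilon/t)^{k-3}dt=C\varepsilon^2/A+o(\varepsilon^2).$$
- If $k=3$, use the bound by $q$ for $|\theta|\ge1/A$. The same angles then contribute at most $C\varepsilon^2/A+C_AM\varepsilon^3$.
- If $k=2$, angles outside (II) and (III) contribute at most $(C\eta+o(1))r_\varepsilon$, by Lemma 2.1(c).

Choose $A$ and $\eta$ so that the discarded total is at most $\delta r_\varepsilon$.

In the remaining steps, $x$ is within $O(\varepsilon)$ of $F$, and the parameters are bounded. By (B.1) and (C.2), their density is at most $CRW^{-1/2}\Lambda(\theta)$, where $W=(R^2-|z|^2)/2$. The factor $RW^{-1/2}$ is locally integrable.

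This domination has two consequences. For $k\ge3$, a small neighborhood of the $\pi_0$-null set $F\cap(-F)$ contributes at most $\delta r_\varepsilon$. Near any $y$ to which Lemma 2.3 applies, we can choose $\mathcal G$ so that its complement contributes at most $\delta r_\varepsilon$ per unit of $\pi_0$-mass.

On $\mathcal G$, we have $(f(x')-f(x))/\theta\to\langle\nabla f(y),v\rangle$ uniformly as $u,\varepsilon\to0$, because the normal derivatives vanish. Lemma 2.3 and (5) then bound the contribution near $y$ by
$$r_\varepsilon\big(a(y)|\nabla f(y)|^2+C\delta\big)$$
per unit of $\pi_0$-mass. Sum over a fine finite partition with null boundaries, and let $\delta\to0$.

**(b)** We write $f_\varepsilon$ in the coordinates $(u,z)$ at an arbitrary $y\in F$.

*Step 1: the dependence on $z$ disappears.* Given $z_1$, choose a simple direction $\nu_0$. Consider $\theta=\varepsilon\tau$ and the parameter values
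$$\tau=1,\qquad z=z_1,\qquad z'=z_1+DG(y)\nu_0,\qquad R>\max(|z|,|z'|),$$
with $v$ the tangential part of $\nu_0$. By (C.1), (C.2) and Lemma 2.1(b), the density is at least $c/\varepsilon$ on a product of small balls around these values, for $u$ in some neighborhood $U$. This holds for every $k$ and $M$.

Average $f_\varepsilon(u+\theta v,z')$ over the balls for $(\tau,v,z')$. The result does not depend on $z$. By Jensen's inequality, its squared $L^2$ distance from $f_\varepsilon(u,z)$, over $u\in U$ and $z$ near $z_1$, is at most $C\mathcal E(f_\varepsilon)$. Cover $\{|z|\le A\}$ by finitely many such overlapping balls. With $U$ depending on $A$, we obtain
$$\int_U\iint_{|z|,|\tilde z|\le A}|f_\varepsilon(u,z)-f_\varepsilon(u,\tilde z)|^2\le C\mathcal E(f_\varepsilon)\to0. \tag{D.1}$$

*Step 2: compactness in $u$.* For $k\ge3$, keep one product of balls from Step 1, and let $\mu_\varepsilon(d\theta)=d\theta/\varepsilon$ on its range of angles. For $k=2$, take a product of balls to which Lemma 2.3 applies, and let $\mu_\varepsilon(d\theta)=(\varepsilon/\theta)^2q(\theta)d\theta$ on (III). In both cases $\int\theta^2d\mu_\varepsilon\asymp r_\varepsilon$, and $\mu_\varepsilon$ is supported in $|\theta|\le\theta_\varepsilon$, where $\theta_\varepsilon\to0$.

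Let $\bar f_\varepsilon(u)$ be the average of $f_\varepsilon(u,z')$ over the ball for $z'$. Let $v,\tilde v$ be independent and uniform on the ball for $v$. Compare both $\bar f_\varepsilon(u+\theta v)$ and $\bar f_\varepsilon(u+\theta\tilde v)$ with $f_\varepsilon(u,z)$. For a cutoff $\chi\in C_c^\infty(U)$, this gives
$$\iint\mathbb E\big|(\chi\bar f_\varepsilon)(u+\theta v)-(\chi\bar f_\varepsilon)(u+\theta\tilde v)\big|^2du\,\mu_\varepsilon(d\theta)\le C\mathcal E(f_\varepsilon)+Cr_\varepsilon\|f_\varepsilon\|^2.$$
Since $1-|\mathbb Ee^{i\langle\xi,v\rangle}|^2\ge c\min(1,|\xi|^2)$, Plancherel's theorem yields
$$\int\min(|\xi|^2,\theta_\varepsilon^{-2})\,\big|\widehat{\chi\bar f_\varepsilon}(\xi)\big|^2d\xi\le C.$$
So $\chi\bar f_\varepsilon$ is precompact in $L^2$, with limit points in $H^1$.

By (D.1), after shrinking $U$, a subsequence of $f_\varepsilon$ converges in $L^2(U\times\{|z|\le A\})$ to an $H^1$ function of $u$ alone. A diagonal argument over charts and values of $A$ combines these limits into one function on $F$. Since $\pi_\varepsilon(|z|>A)$ is uniformly small for large $A$, this function is the weak limit $f$. This proves (6) and $f\in H^1_{\rm loc}$.

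*Step 3: the constant.* Take $y,\mathcal G,\delta,U$ as in Lemma 2.3, shrinking $U$ if necessary, and take open sets $U'\Subset U''\Subset U$. Steps with $u\in U''$ contribute at least
$$\frac{1-\delta}2\int_{U''}\int|f_\varepsilon(u+\theta v,z')-f_\varepsilon(u,z)|^2\,\mathbb 1_{\mathcal G}\,p^*.$$
The weight does not depend on $u$. By Jensen's inequality, we may replace $U''$ by $U'$ and $f_\varepsilon$ by its mollification $f_\varepsilon^\sigma$ in $u$, at a small fixed scale $\sigma$.

Fix all variables except $v$, and replace $f_\varepsilon^\sigma(u,z)$ by the constant that minimizes the integral over $v$. By Step 2, $f_\varepsilon^\sigma(\cdot,z')\to f^\sigma$ in $L^2(dz';C^1)$ locally. Up to a total error $o(r_\varepsilon)$, the integral over $v$ is therefore at least
$$\theta^2\inf_{b\in\mathbb R}\int\big(\langle\nabla f^\sigma(u),v\rangle-b\big)^2\,\mathbb 1_{\mathcal G}\,\varphi_d(v)\,dv.$$
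As $\mathcal G$ exhausts the open set of Lemma 2.3, this quadratic form increases to $\theta^2|\nabla f^\sigma(u)|^2$, for almost all values of the other parameters.

By (5), we can thus choose $\eta$ small, then $\mathcal G$ large, and then $U$ small, so that the contribution is at least
$$(1-C\delta)\,r_\varepsilon\,\rho(y)a(y)\int_{U'}|\nabla f^\sigma|^2du-o(r_\varepsilon).$$
Divide by $r_\varepsilon$, let $\varepsilon\to0$, and then let $\sigma\to0$. Sum over finitely many such pieces of $F$ with disjoint closures. These exhaust $F$ up to a null set, and letting $\delta\to0$ finishes the proof. ∎

## E Proof of Lemma 2.5

**(a)** We first show that, whenever $t=|G(x)|\ge\varepsilon$,
$$\mathbb P\big(|G(x')|\le t/2\mid x\big)\ge c. \tag{E.1}$$

For small $t$, it suffices by compactness to consider sequences with $t\to0$, $x\to y\in F$ and $G(x)/t\to e$. Restrict to $W\le1$, and to a compact set, of positive measure, of simple directions with $|DG(y)\nu+e|\le1/4$. Then $\varepsilon R\le\sqrt3\,t$, so $|S|\le Ct$ by (C.1). Eventually
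$$|G(x_{t\sigma})|\le t(1-2\sigma/3),\qquad0\le\sigma\le1.$$
Lemma 2.1(b) gives $Q\ge c/t$ on $[3t/4,t]$. This proves (E.1) for $t\le t_0$, for some $t_0>0$.

For $t>t_0$, use $Q\ge1/2\pi$ on $S$. If $x$ lies in a fixed ball, then $x_\theta$ with uniform $\theta$ hits the open set $\{|G|<t_0/2\}$ with probability at least $c$. If $|x|$ is large, (A4) gives $|G(x_\theta)|\le t/2$ whenever $|\nu|\le1$ and $|\cos\theta|\le c$. This proves (E.1).

Put $V=1+|z|^2$. We always have $V(x')\le V(x)+2W$, so $1-PV/V\ge-2$. By (E.1), also $1-PV/V\ge c$ on $\{|z|>A\}$, for large $A$. The standard inequality
$$2f(x)f(x')\le f(x)^2\frac{V(x')}{V(x)}+f(x')^2\frac{V(x)}{V(x')}$$
and reversibility give $\mathcal E(f)\ge\int(1-PV/V)f^2d\pi_\varepsilon$. Part (a) follows.

**(b)** Call $y,y'\in F$ *linked* if their linear span is contained in neither $T_yF$ nor $T_{y'}F$. The set $F^\circ=\{y\in F:y\notin T_yF\}$ is open in $F$, and it contains a point $y_*$ of maximal norm. Any two points of $F^\circ$ are linked. Every $y\in F$ is linked to some point of $F^\circ$. Otherwise $F^\circ$ would be an open piece of the linear subspace $T_yF$, contrary to its definition.

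For linked $y,y'$, choose $\theta_0\in(0,\pi)$ such that
$$y'-y\cos\theta_0\notin T_yF,\qquad y'\cos\theta_0-y\notin T_{y'}F.$$
The ellipse passing through $y$ at angle $0$ and $y'$ at angle $\theta_0$ is then tangent to $F$ at neither point.

Let $O,O'$ be the intersections of $\{|G|\le A\varepsilon\}$ with small fixed neighborhoods of $y,y'$. Let $\mathcal T$ be the set of $(x,\nu,R,\theta)$ with $x\in O$, $x_\theta\in O'$, $R\in[A+1,A+2]$ and $\theta$ in a small interval around $\theta_0$. Give $\mathcal T$ the measure (A.1) times $d\theta$.

On $\mathcal T$, the vector $\nu$ is bounded. Hence $|S|\ge c\varepsilon$ and $\min(1,M|S|)\ge c\varepsilon N$. By non-tangency, the admissible angles have measure at most $C\varepsilon$ when $(x,\nu)$ is fixed, and also when $(x_\theta,\dot x_\theta)$ is fixed. Rotation preserves $f_S$ and $|S|$. Lemma 2.1(a) therefore gives
$$\int_{\mathcal T}(f(x)-f(x_\theta))^2\le2\int_{\mathcal T}(f(x)-f_S)^2+2\int_{\mathcal T}(f(x_\theta)-f_S)^2\le\frac{C\mathcal E(f)}N.$$
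Given $x$ and $\theta$, the density of $x_\theta$ is bounded below on $O'$, and $dx'\ge cZ_\varepsilon\pi_\varepsilon(dx')$. Thus
$$\int_O\int_{O'}(f(x)-f(x'))^2\,\pi_\varepsilon(dx')\,\pi_\varepsilon(dx)\le\frac{C\mathcal E(f)}{\varepsilon^kN}.$$

All sets of the form $O$ have posterior mass bounded below. Link each point of $F$ to $y_*$ in two steps, and take a finite subcover. With $b$ the mean of $f$ over such a set near $y_*$, we get
$$\int_{|z|\le A}(f-b)^2d\pi_\varepsilon\le\frac{C\mathcal E(f)}{\varepsilon^kN}.$$
Since $\varepsilon^kN\le1$, part (a) applied to $f-b$ completes the proof. ∎
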